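# Echo chambers of unequal activity can mimic any game in mean-field competitor dynamics on adaptive networks

Claude

*Autonomous unpublished manuscript*

Competitors that mostly target their own supporters are expected to produce a single winner. We determine how far this principle extends in the mean-field voter model on an adaptive stochastic block network. Each competitor must target itself at least $K>1$ times as strongly as all of its rivals combined, but competitors may differ in overall activity. A stable fixed point then has an odd number of survivors. Three can coexist, but every share satisfies $x(1-x)<1/(K^3+1)$, and this bound is sharp. With five, two camps can divide nearly the whole population in any ratio, however large $K$ is. Finally, at most $5m$ such competitors can approximate the replicator dynamics of any $m$-strategy game on a locally attracting manifold, up to a change of time, on any compact set of interior states.

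## INTRODUCTION

The structure of a political conversation reflects the strategies of its participants, so one may hope to read the outcome from the network. Hébert-Dufresne, Allard, Noël, Young and Libby [1] made this idea concrete with a voter model whose link probabilities depend on the current opinions of both endpoints. Under a particular tradeoff between offense and defense, they found that two or three defensive competitors form echo chambers and generically end in a winner-takes-all state. They then applied the model to general matrices estimated from Twitter. They closed by asking whether defense really leads to a single winner, and whether different constraints on the competitors change the dynamics.

Related work supports their picture. In another two-opinion model on adaptive directed networks, in-group bias produces a coordination game with an unstable mixed state [2]. Riedl and Smead infer games from block structure in a model of partner choice with fixed types, and find a coordination game behind the echo chambers of political blogs [3]. Homophily can preserve several opinions by fragmenting a network [4], but the camps then stop interacting. Unrestricted competitive systems and replicator equations are known to support essentially arbitrary dynamics [5, 6]. Those constructions inspire ours, but they do not impose homophily.

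Here we keep every competitor as defensive as we please and allow some to be more active than others. We obtain an exact limit on stable coexistence for up to four competitors, and show that it disappears with five. We then show that a small fringe of defensive competitors can make large echo chambers follow any prescribed game approximately. All results concern the mean-field equations, and all stability statements are local.

## RESULTS

There are $g$ competitors with shares $x_i$. A node of state $i$ links to a node of state $j$ with probability $p_{ij}$, and nodes copy random in-neighbours. The mean-field equations of Ref. [1] are

$$
\dot x_i=x_if_i,\qquad f_i=\sum_jp_{ij}z_j-1,\qquad z_j=\frac{x_j}{\sum_lp_{lj}x_l}. \tag{1}
$$

In Ref. [1], a defensive strategy is a row of $\boldsymbol P$ with a large diagonal entry. We use a strong form of this notion. For $K>1$, we call $\boldsymbol P$ a *$K$-echo matrix* if

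$$
p_{ii}>0\quad\text{and}\quad p_{ii}\ge K\sum_{j\ne i}p_{ij}\qquad\text{for all }i. \tag{2}
$$

We call $p_{ii}$ the *activity* of competitor $i$. "Stable" means locally asymptotically stable, and the *survivors* at a fixed point are the competitors with positive share. The proofs are in the Supplementary Methods.

### The two and four competitor cases

Two defensive competitors cannot coexist stably [1]. This is the first instance of a parity rule.

**Theorem 1.** *For a $K$-echo matrix, every stable fixed point of Eq. (1) has an odd number of survivors.*

### The three competitor case

Three echo chambers can coexist, but only within an exact limit.

**Theorem 2.** *For a $K$-echo matrix, every stable fixed point with exactly three survivors satisfies*

$$
x_i(1-x_i)<\frac1{K^3+1}\qquad\text{for all }i. \tag{3}
$$

*Conversely, if $0<u<1$ and $u(1-u)<1/(K^3+1)$, there are $3\times3$ $K$-echo matrices with stable interior fixed points arbitrarily close to $(u,0,1-u)$.*

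For example, with $K=10$ and at most four competitors, the leader holds more than 99.8% of the nodes at every stable fixed point.

### The five competitor case

One might expect a bound like Eq. (3) for any number of competitors. There is none.

**Theorem 3.** *For every $K>1$, $u\in(0,1)$ and $\varepsilon>0$, some $5\times5$ $K$-echo matrix has a stable interior fixed point within $\varepsilon$ of $(u,1-u,0,0,0)$.*

In this example a quiet *chamber* slowly recruits from a very active *hub*. A small *raider* recruits from the chamber and loses its recruits to the hub. Two still smaller competitors form a *sensor*, which expands when the chamber grows relative to the hub. The raider benefits from this expansion, so it responds to the chamber's growth rate as well as to its size. This damps the motion, as in proportional–derivative control.

### Evolutionary game theory perspective

The replicator field of a payoff matrix $\boldsymbol A$ is

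$$
R_{\boldsymbol A}(y)_i=y_i\big[(\boldsymbol Ay)_i-y^T\boldsymbol Ay\big].
$$

At an interior fixed point, its Jacobian on the simplex has trace $\sum_{i<j}y_iy_j(A_{ii}+A_{jj}-A_{ij}-A_{ji})$. This is positive if $\boldsymbol A$ is a $K$-echo matrix, and the same holds on each face. Reading $\boldsymbol P$ as a payoff matrix therefore predicts that no mixed fixed point is stable. The game that the large camps actually play can be arbitrary.

We call a manifold *attracting* if the flow is tangent to it and trajectories approach it exponentially for as long as they remain in a fixed neighbourhood. Section III of the Supplementary Methods gives the precise definition.

**Theorem 4.** *Let $K>1$, $\varepsilon>0$ and $m\ge2$. Let $\boldsymbol A$ be any real $m\times m$ matrix, and let $\mathcal C$ be a compact subset of the open simplex on $m$ strategies. There is a $K$-echo matrix with at most $5m$ competitors for which Eq. (1) has an attracting $C^1$ manifold $\mathcal M$, of dimension $m-1$ and in the interior of the state space, with the following properties.*

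1. *On $\mathcal M$, the first $m$ competitors together hold more than $1-\varepsilon$ of the nodes. Each of them has more than $1-\varepsilon$ of its expected incoming links, and of its expected outgoing links, inside its own camp.*
2. *Their relative shares $y_j=x_j/(x_1+\dots+x_m)$ are coordinates on $\mathcal M$ and cover a neighbourhood of $\mathcal C$.*
3. *For a constant $\theta>0$, the motion on $\mathcal M$ is*
$$
\dot y=\frac{\theta}{y_m}\big[R_{\boldsymbol A}(y)+e(y)\big],\qquad \|e\|_{C^1}<\varepsilon .
$$

The factor $\theta/y_m$ only changes the speed along trajectories. In our construction the $m$ large chambers have equal activity and no links to one another. The game is carried by the remaining competitors, whose total share is below $\varepsilon$.

**Corollary 5.** *Let $K>1$ and $m\ge2$. For every positive probability vector $y^*\in\mathbb R^m$, there are $K$-echo matrices with at most $5m$ competitors and stable interior fixed points arbitrarily close to $(y^*,0,\dots,0)$. Likewise, every linearly stable interior limit cycle of an $m$-strategy replicator equation is approximated by stable limit cycles of such competitions.*

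Replicator equations have stable limit cycles from four strategies onward [7, 8].

### Activity and empirically derived matrices

Unequal activity is necessary. If $p_{jj}>p_{ij}$ for all $i\ne j$, a trace computation rules out stable mixed fixed points. This covers the tradeoff of Ref. [1] when all $p_{ii}>1/2$, so our examples do not contradict the analysis given there. It also covers every $K$-echo matrix whose activities differ by a factor less than $K$. In Theorems 3 and 4, a factor $CK^5$ suffices, where $C$ depends on the target and the accuracy but not on $K$.

The Twitter matrices of Ref. [1] are normalized by row. Applied to a $K$-echo matrix, this step gives $p_{jj}\ge K/(K+1)>1/(K+1)\ge p_{ij}$. It therefore destroys every stable mixed fixed point constructed here.

## DISCUSSION

At stable fixed points, strong defense forces a winner to take almost everything when there are at most four competitors. From five onward, no value of $K$ does so. To predict a competition from its network, one must then retain the activities of the camps. One must also retain very small camps, which coarse-graining would normally absorb.

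Our examples use widely separated time scales, and we do not claim that they are typical. Their attraction cannot be global, since the monopoly of the most active competitor is always stable. Condition (2) also concerns link probabilities: a tiny competitor can satisfy it while most of its actual links point outward. The large chambers of Theorem 4 are echo chambers in both senses.

Several questions remain. What activity ratio between $K$ and $CK^5$ is needed for an even split? Does an analogue of Eq. (3) hold for periodic orbits? How large can the basin of a coexistence state be?

---

# Supplementary Methods

## I. LINEARIZATION AND PARITY

Equation (1) is unchanged when a column of $\boldsymbol P$ is multiplied by a positive number. Faces of the simplex are invariant, and principal submatrices inherit Eq. (2). To study a stable fixed point we may therefore delete the extinct competitors and assume that all $x_i>0$.

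At such a point, set

$$
Q_{ij}=p_{ij}z_j,\qquad F_{ij}=x_iQ_{ij},\qquad Q^*_{ji}=F_{ij}/x_j .
$$

The fixed point equations say that $Q$ is stochastic. The definition of $z$ says that $x$ is stationary for $Q$, and $Q^*$ is the time-reversed chain.

The chain is irreducible. Otherwise, having a positive stationary distribution, it would be block diagonal. Rescaling the masses of the blocks would then give a continuum of fixed points, contradicting asymptotic stability.

Write a perturbation as $\delta x_i=x_i\psi_i$, with $\psi$ in $T=\{\psi:\sum_i x_i\psi_i=0\}$. Then $\delta\log z=(I-Q^*)\psi$, so the Jacobian is the restriction to $T$ of

$$
J=Q(I-Q^*). \tag{S1}
$$

Both $Q$ and $Q^*$ preserve $T$ and fix the constant vectors. In particular, $J$ and $J|_T$ have the same trace.

*Proof of Theorem 1.* This is an index argument of the kind used for replicator equations [8]. Strict diagonal dominance gives $\det\boldsymbol P>0$, so $\det Q|_T=\det Q>0$. By irreducibility, the eigenvalues of $Q^*|_T$ lie in the closed unit disk and differ from $1$. Hence $\det(I-Q^*)|_T>0$, and $\det J|_T>0$. Stability requires $(-1)^{g-1}\det J|_T\ge0$, so $g$ is odd. ∎

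Equation (S1) also gives

$$
\operatorname{tr}J=\sum_{i,j}Q^*_{ji}\,z_j\,(p_{jj}-p_{ij}).
$$

For an irreducible chain with $g\ge2$, this is positive whenever $p_{jj}>p_{ij}$ for all $i\neq j$. This is the trace computation used in the main text.

## II. THE CASE OF THREE SURVIVORS

### A. Proof of the bound

The row and column sums of $F$ agree. After relabeling, there is thus a circulation $c\ge0$ with

$$
F_{i+1,i}=\sigma_i,\qquad F_{i,i+1}=c+\sigma_i\qquad(i\bmod 3).
$$

Define

$$
\alpha=2-\operatorname{tr}Q,\qquad \Delta=\det Q>0,\qquad \Omega=\frac{c^2}{x_1x_2x_3}.
$$

The two eigenvalues of $Q|_T$ have sum $1-\alpha$ and product $\Delta$. Therefore $D:=\det(I-Q)|_T=\alpha+\Delta$, and $D>0$ by irreducibility. Since

$$
\operatorname{tr}(QQ^*)-\operatorname{tr}(Q^2)=\sum_{i<j}\frac{(F_{ij}-F_{ji})^2}{x_ix_j}=\Omega,
$$

we obtain

$$
\operatorname{tr}J=\operatorname{tr}Q-\operatorname{tr}(Q^2)-\Omega=\alpha(1-\alpha)+2\Delta-\Omega. \tag{S2}
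$$

Summing the principal $2\times2$ minors of $I-Q$ gives

$$
x_1x_2x_3D=c^2+c(\sigma_1+\sigma_2+\sigma_3)+\sigma_1\sigma_2+\sigma_2\sigma_3+\sigma_3\sigma_1 .
$$

Thus $\Omega\le D$. Multiplying the right side by $c$ yields $\prod_i(c+\sigma_i)-\prod_i\sigma_i$, so

$$
\frac{cD}{\Delta}=\frac{p_{12}p_{23}p_{31}-p_{21}p_{32}p_{13}}{\det\boldsymbol P}=:\Gamma. \tag{S3}
$$

Stability gives $\operatorname{tr}J\le0$. Combining Eq. (S2) with $\Omega\le\alpha+\Delta$, we find $\Delta\le\alpha^2$. Then $0<D\le\alpha(1+\alpha)$ and $\alpha\ge-1$, which forces $\alpha>0$. Also $p_{li}\le p_{ll}$ implies $Q_{ii}\ge p_{ii}x_i/\sum_lp_{ll}x_l$. Hence $\operatorname{tr}Q\ge1$ and $\alpha\le1$. It follows that

$$
\Omega\ge\alpha(1-\alpha)+2\Delta
=\frac{(1+\alpha)\Delta+(1-\alpha)(\alpha^2-\Delta)}{\alpha}
\ge\frac{(1+\alpha)\Delta}{\alpha}. \tag{S4}
$$

In particular $c>0$.

Put $b_i=1-Q_{ii}$, so that $c\le x_ib_i$ and $\sum_i b_i=1+\alpha$. For $\{i,j,l\}=\{1,2,3\}$,

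$$
x_i(1-x_i)\,\Omega=c\Big(\frac c{x_j}+\frac c{x_l}\Big)\le c(1+\alpha).
$$

Equations (S3) and (S4) now give $x_i(1-x_i)\le c\alpha/\Delta<\Gamma$.

It remains to bound $\Gamma$, which is unchanged by scaling rows. Take $\boldsymbol P=I+E$, where $E$ is nonnegative, has zero diagonal, and has row sums at most $1/K$. The expression

$$
\det(I+E)-(K^3+1)(E_{12}E_{23}E_{31}-E_{21}E_{32}E_{13})
$$

is affine in each row of $E$. Its minimum is therefore attained when each row is zero or has a single nonzero entry, equal to $1/K$. For the cycle $1\to2\to3\to1$ its value is zero. In every other such case it is at least $\det(I+E)>0$. Thus $\Gamma\le1/(K^3+1)$, proving Eq. (3).

### B. Sharpness

The assumption on $u$ lets us choose $\sigma$ with $K^3u(1-u)<\sigma<1-u(1-u)$. For small $\delta>0$, let $Q_{ii}=1-b_i$ and $Q_{i,i+1}=b_i$, with the other entries zero, where

$$
b_1=(1-u)\delta,\qquad b_2=1-\sigma\delta^2,\qquad b_3=u\delta .
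$$

The stationary distribution $x_i\propto1/b_i$ tends to $(u,0,1-u)$ as $\delta\to0$. It is a fixed point for $\boldsymbol P=Q$, because all $z_j=1$. Since $\det Q>0$, we have $\det J|_T>0$. Here $\Omega=b_1b_2+b_2b_3+b_3b_1$, so Eq. (S2) gives

$$
\operatorname{tr}J=(1-b_2)(b_1+b_2+b_3)-(b_1^2+b_1b_3+b_3^2)
=\delta^2\big[\sigma-1+u(1-u)\big]+O(\delta^3)<0 .
$$

The fixed point is therefore stable.

Finally, $\prod_iQ_{i,i+1}/Q_{ii}\to u(1-u)/\sigma<K^{-3}$. Rescale the columns so that these three ratios are equal and all entries are at most $1$. The result is a $K$-echo matrix with the same dynamics. This completes the proof of Theorem 2. ∎

## III. REDUCTION TO ATTRACTING MANIFOLDS

Let $\mathcal M$ be a $C^1$ submanifold that is closed in an open set $\mathcal U$, and let $d$ be the distance to it. We call $\mathcal M$ *attracting* if the vector field is tangent to it and some $C^1$ function $\mathcal E$ on $\mathcal U$ satisfies

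$$
\mathcal E\asymp d^2,\qquad|\nabla\mathcal E|=O(d),\qquad\dot{\mathcal E}\le-c\,\mathcal E\quad\text{for some }c>0 .
$$

We use the persistence theorem [9, 10]: a compact, boundaryless, normally hyperbolic invariant manifold survives every sufficiently $C^1$-small change of the vector field as a $C^1$-close invariant manifold. The next lemma is a standard consequence, due to Fenichel [11]. A matrix is *Hurwitz* if all its eigenvalues have negative real part.

**Lemma A.** *Let $f$, $G$ and $n_0$ be smooth. Suppose that $G(\xi,n_0(\xi))=0$ and that $\partial_nG(\xi,n_0(\xi))$ is Hurwitz for all $\xi$ near a compact box $\mathcal V$. Suppose $\mu>0$ is sufficiently small, and $(\tilde f,\tilde G)$ is sufficiently $C^1$-close to $(f,G)$ on a fixed neighbourhood of the graph of $n_0$ over $\mathcal V$. Then*

$$
\dot\xi=\mu\tilde f(\xi,n),\qquad\dot n=\tilde G(\xi,n)
$$

*has an attracting graph $n=\tilde n(\xi)$ over the interior of $\mathcal V$. As $\mu\to0$ and $(\tilde f,\tilde G)\to(f,G)$, the function $\tilde n$ tends to $n_0$ in $C^1$. Hence the field on the graph, divided by $\mu$, tends in $C^1$ to $f(\xi,n_0(\xi))$.*

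*Proof.* Place a slightly larger box in a torus. Choose a smooth map from the torus into that box which is the identity near $\mathcal V$, and compose the $\xi$ argument of each function with it. The limiting system $\dot\xi=0$, $\dot n=G$ has a normally hyperbolic torus of fixed points. The persistence theorem gives $\tilde n$.

Let $Z(\xi)=\partial_nG(\xi,n_0(\xi))$, and let $\Theta(\xi)$ be the positive definite solution of $Z^T\Theta+\Theta Z=-I$. By invariance, $e=n-\tilde n(\xi)$ satisfies $\dot e=(Z+o(1))e$ in a thin tube around the graph. Thus $\mathcal E=e^T\Theta e$ has the required properties. ∎

*Reductions can be nested.* Suppose that the field on an attracting graph has its own attracting manifold, lying over a compact part of the open box. Write $d_1,\mathcal E_1$ for the outer quantities, and $d_2,\mathcal E_2$ for the inner ones, regarded as functions of the base point. Along the full flow,

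$$
\dot{\mathcal E}_1\le-cd_1^2,\qquad\dot{\mathcal E}_2\le-cd_2^2+Cd_1d_2 .
$$

For large $C'$, the function $\mathcal E_2+C'\mathcal E_1$ shows that the inner manifold is attracting in the full system.

*Stability transfers.* A fixed point or periodic orbit that is stable within an attracting graph is stable in the full system. Indeed, the base coordinates follow the restricted field plus a small, exponentially decaying error $O(d)$. Asymptotically stable compact sets withstand such errors, by the converse Lyapunov theorem.

## IV. A NETWORK THAT IMPLEMENTS FEEDBACK

Fix $m\ge1$ and a real $m\times m$ matrix $B$ with positive row sums $k_j$. Put $\kappa_{jl}=B_{jl}/k_j$, so that the rows of $\kappa$ sum to one. Fix real numbers $r_j$ and $s_j\neq0$, and let $N(\xi)=I+\mathbf 1\xi^T$. We will realize the following system in positive variables:

$$
\begin{aligned}
\xi_j'&=\xi_j\phi_j,\qquad\text{where }\phi=N(\xi)(\mathbf 1-\pi),\\
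\zeta_j'&=\zeta_j\big[(\kappa\phi)_j+1-\zeta_j\big],\\
\pi_j'&=\pi_j\big[k_j(\zeta_j-1)+s_j\pi_j\xi_j-r_j\big].
\end{aligned} \tag{S5}
$$

**Lemma B.** *Fix $K>1$ and a compact box of positive $(\xi,\zeta,\pi)$. For small $\eta>0$, there is a $K$-echo competition with $1+4m+\#\{j:s_j<0\}$ competitors that has an attracting graph over the interior of the box. As $\eta\to0$, the field on the graph, divided by $\eta^2$, tends in $C^1$ to Eq. (S5). Here $\xi_j=x_{Y_j}/x_H$ for distinguished competitors $Y_1,\dots,Y_m,H$, and all other shares tend uniformly to zero.*

### A. The competitors and their links

There is one hub $H$. For each $j$ there is a chamber $Y_j$, a sensor pair $C_j,S_j$, and a raider $U_j$. When $s_j<0$, we add a competitor $V_j$.

Put $h=\eta^2$ and $\beta_j=1-k_j-r_j$. Split $\kappa=\kappa^+-\kappa^-$ into its entrywise positive and negative parts. Fix $\tau>0$ so small that

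$$
\gamma_j:=\frac{\tau}{1+\tau}\sum_l\kappa^+_{jl}\in(0,1)\qquad\text{for all }j.
$$

Define a matrix $W$ with unit diagonal and the following off-diagonal entries, all others being zero. It is nonnegative for small $\eta$.

| Link | Weight | Present when |
|---|---|---|
| $Y_j\to H$ | $h$ | always |
| $C_j\to Y_l$ | $(1+2h)\tau\kappa^+_{jl}/(1+\tau)$ | always |
| $S_j\to Y_l$ | $(1+2h)\tau\kappa^-_{jl}$ | always |
| $S_j\to C_j$ | $1+\tau$ | always |
| $H\to S_j$ | $\eta$ | always |
| $H\to U_j$ | $1/\lvert s_j\rvert$ | always |
| $U_j\to Y_j$ | $1+\beta_jh$ | $s_j>0$ |
| $U_j\to S_j$ | $k_j/\tau$ | $s_j>0$ |
| $V_j\to Y_j$ | $(1+\beta_jh)/2$ | $s_j<0$ |
| $V_j\to S_j$ | $k_j/(2\tau)$ | $s_j<0$ |
| $U_j\to V_j$ | $2$ | $s_j<0$ |

Give the types $Y,C,S,V,U,H$ the levels $\ell=0,1,2,3,4,5$. Every link in the table goes to a lower level, except $Y_j\to H$. Let $W_0\ge1$ bound the off-diagonal row sums of $W$ for all small $\eta$. Set

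$$
M=KW_0,\qquad p_{ij}=W_{ij}M^{\ell(j)-5}.
$$

For a competitor other than a chamber, $\sum_{j\ne i}p_{ij}/p_{ii}\le W_0/M=1/K$. For a chamber this ratio is $hM^5$, which is below $1/K$ for small $\eta$. Thus $\boldsymbol P$ is a $K$-echo matrix with entries in $[0,1]$ and activity ratio $(KW_0)^5$. It differs from $W$ by column scaling, so we compute $z$ and $f$ using $W$.

### B. Coordinates

Write $X_i=x_i/x_H$, so that $\frac d{dt}\log X_i=f_i-f_H$. The fast variables are $o_j=X_{S_j}/X_{C_j}$ and, when $s_j<0$, $v_j=X_{U_j}/X_{V_j}$. We have exactly

$$
z_{C_j}=\frac1{1+(1+\tau)o_j},\qquad z_{V_j}=\frac1{1+2v_j}.
$$

Let $o_j^*>0$ be the value at which $z_{C_j}=1-\gamma_j$. Define the slow variables by

$$
X_{Y_j}=\xi_j,\qquad X_{S_j}=\tau\eta^3\zeta_j\Big(\frac{o_j}{o_j^*}\Big)^{1+1/\tau},\qquad
X_{U_j}=\begin{cases}h\pi_j\xi_j,&s_j>0,\\4v_j^2h\pi_j\xi_j,&s_j<0.\end{cases}
$$

For $\eta>0$, these are coordinates on the open simplex. On compact coordinate sets, the sensors have size $O(\eta^3)$, while $U_j$ and $V_j$ have size $O(\eta^2)$.

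The denominators of $z_{Y_j}$, $z_H$, $z_{S_j}$ and $z_{U_j}$ are, in units of $x_H$,

$$
\xi_j+O(h),\qquad 1+h\sum_l\xi_l,\qquad \eta+O(h),\qquad |s_j|^{-1}+O(h).
$$

Each is a polynomial in $\eta$ with smooth coefficients. Hence the four quotients below extend smoothly to $\eta=0$, for all positive values of the coordinates. At $\eta=0$, $o=o^*$ and $v=1/2$, their values are

$$
\frac{1-z_{Y_j}}h=\pi_j,\qquad\frac{1-z_H}h=\sum_l\xi_l,\qquad\frac{z_{S_j}}h=\tau\zeta_j,\qquad\frac{z_{U_j}}h=|s_j|\pi_j\xi_j. \tag{S6}
$$

### C. Fast and slow equations

The table gives

$$
\frac{\dot o_j}{o_j}=f_{S_j}-f_{C_j}=\tau(z_{C_j}-1+\gamma_j)+O(h),\qquad
\frac{\dot v_j}{v_j}=f_{U_j}-f_{V_j}=z_{V_j}-\tfrac12+O(h).
$$

At $\eta=0$ these equations decouple. Their fixed point is $o=o^*$, $v=1/2$, and its Jacobian is diagonal with negative entries.

For the slow variables, first note that

$$
f_{Y_j}=z_{Y_j}-1+hz_H,\qquad f_H=z_H-1+\sum_l\frac{z_{U_l}}{|s_l|}+\eta\sum_lz_{S_l}.
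$$

The logarithmic derivative of $\zeta_j$ is $[(1+\tau)f_{C_j}-f_{S_j}]/\tau-f_H$. That of $\pi_j$ is $f_{U_j}-f_{Y_j}$ if $s_j>0$, and $2f_{V_j}-f_{U_j}-f_{Y_j}$ if $s_j<0$. The terms $z_{C_j}$ and $z_{V_j}$ cancel in these combinations, leaving the exact equations

$$
\begin{aligned}
\dot\xi_j/\xi_j&=f_{Y_j}-f_H,\\
\dot\zeta_j/\zeta_j&=(1+2h)\sum_l\kappa_{jl}z_{Y_l}-1-z_{S_j}/\tau-f_H,\\
\dot\pi_j/\pi_j&=(1+\beta_jh)z_{Y_j}-1+k_jz_{S_j}/\tau+\operatorname{sgn}(s_j)z_{U_j}-f_{Y_j}.
\end{aligned}
$$

Each right side is $h$ times a function that is smooth up to $\eta=0$.

At $\eta=0$ and the fast fixed point, Eq. (S6) gives $f_{Y_j}/h=1-\pi_j$ and $f_H/h=-\sum_l\xi_l(1-\pi_l)$. Since the rows of $\kappa$ sum to one, the three right sides divided by $h$ become

$$
\phi_j,\qquad(\kappa\phi)_j+1-\zeta_j,\qquad\beta_j-1+k_j\zeta_j+s_j\pi_j\xi_j .
$$

With $\beta_j=1-k_j-r_j$, this is Eq. (S5). Lemma A, with $\mu=h$, proves Lemma B. ∎

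## V. THE CASE OF FIVE COMPETITORS

Let $\xi^*=u/(1-u)$. In Lemma B take $m=1$, $B=1$, $r=1/2$ and $s=1/(2\xi^*)$, which uses five competitors. Equation (S5) has the fixed point $(\xi,\zeta,\pi)=(\xi^*,1,1)$. With $n=1+\xi^*$, its Jacobian in logarithmic coordinates is

$$
\begin{pmatrix}0&0&-n\\0&-1&-n\\ \tfrac12&1&\tfrac12\end{pmatrix},
$$

whose characteristic polynomial is

$$
\lambda^3+\frac12\lambda^2+\frac{3n-1}2\lambda+\frac n2 .
$$

The coefficients are positive, and the Routh–Hurwitz condition $(3n-1)/4>n/2$ holds because $n>1$. This hyperbolic sink persists on the attracting graph of Lemma B, and so is stable in the full system. As $\eta\to0$, the shares of $Y_1$ and $H$ tend to $u$ and $1-u$. This proves Theorem 3. ∎

## VI. ARBITRARY GAMES

### A. Choosing the feedback matrix

We need a uniform version of the Fisher–Fuller theorem [12, 13].

**Lemma C.** *Consider a compact family of real $m\times m$ matrices $X$ whose leading principal minors are all positive. For small $\delta>0$ and $D_\delta=\operatorname{diag}(1,\delta,\dots,\delta^{m-1})$, every $D_\delta X$ has only positive real eigenvalues.*

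*Proof.* Let $X_k$ be the leading minor of order $k$, with $X_0=1$. Uniformly over the family,

$$
\det(D_\delta X-\lambda I)=\sum_{k=0}^m(-\lambda)^{m-k}\delta^{k(k-1)/2}\big(X_k+O(\delta)\big).
$$

At $\lambda=\delta^{l-1/2}$, the exponent of $\delta$ in term $k$ is $(k-l)^2/2$ plus a quantity independent of $k$. The term $k=l$ therefore dominates. The sign alternates for $l=0,\dots,m$, giving $m$ positive roots. ∎

We use Hofbauer's coordinates $\chi_j=y_j/y_m$, for $j<m$ [7]. In them, the field $R_{\boldsymbol A}/y_m$ is

$$
\chi_j'=\chi_j(a-L\chi)_j,\qquad a_j=A_{jm}-A_{mm},\qquad L_{jl}=A_{ml}-A_{jl}. \tag{S7}
$$

Choose a compact box of positive $\chi$ containing the image of $\mathcal C$ in its interior. Fix $\Lambda>2/\varepsilon$. Then choose a compact box $\mathcal V$ of positive $\xi$ whose interior contains all the corresponding points $\Lambda(\chi,1)$.

After an arbitrarily small change of $\boldsymbol A$, which we absorb into the error $e$, the matrix $L$ is invertible and the leading principal minors of $L^{-1}$ are nonzero. Choose a diagonal matrix $\Sigma$ of signs so that $E=\Sigma L^{-1}$ has positive leading principal minors. For $\rho>0$, let

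$$
B_0=\begin{pmatrix}E&\rho\mathbf 1-E\mathbf 1\\0&1\end{pmatrix}.
$$

Its row sums are $\rho,\dots,\rho,1$. The leading block of order $m-1$ of $B_0N(\xi)$ is $E+O(\rho)$, uniformly near $\mathcal V$. Moreover,

$$
\det\big(B_0N(\xi)\big)=\Big(1+\sum_l\xi_l\Big)\det E>0 .
$$

Fix $\rho$ so small that all leading principal minors of $B_0N(\xi)$ are positive near $\mathcal V$. Lemma C then gives a matrix $B=D_\delta B_0$, with positive row sums, such that $BN(\xi)$ has only positive eigenvalues there.

For a small parameter $\nu>0$, define the vectors

$$
\hat r=D_\delta\begin{pmatrix}Ea\\1/\nu\end{pmatrix},\qquad
\hat s=\frac1\Lambda D_\delta\begin{pmatrix}\Sigma\mathbf 1\\1/\nu\end{pmatrix}.
$$

We use Eq. (S5) with $r=\mu\hat r$ and $s=\mu\hat s$, for a small $\mu>0$. All $s_j$ are nonzero and $s_m>0$, so Lemma B uses at most $5m$ competitors.

### B. Eliminating the sensors and raiders

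Substituting $\pi=\mathbf 1-\mu q$ and $\zeta=\mathbf 1+\mu b$ in Eq. (S5) gives

$$
\begin{aligned}
\xi_j'&=\mu\,\xi_j(Nq)_j,\\
b_j'&=(1+\mu b_j)\big[(\kappa Nq)_j-b_j\big],\\
q_j'&=-(1-\mu q_j)\big[k_jb_j+\hat s_j(1-\mu q_j)\xi_j-\hat r_j\big].
\end{aligned}
$$

At $\mu=0$, the system for $(b,q)$ is affine, with characteristic polynomial

$$
\det\big[\lambda(\lambda+1)I+BN(\xi)\big].
$$

Its eigenvalues solve $\lambda^2+\lambda+\omega=0$ for positive numbers $\omega$, so its matrix is Hurwitz. Its fixed point satisfies $BNq=\hat r-\operatorname{diag}(\hat s)\xi$. Lemma A applies over $\mathcal V$. After rescaling time by $\mu$, the reduced system is

$$
\xi_j'=\xi_j\Phi_j,\qquad B\Phi=\hat r-\operatorname{diag}(\hat s)\,\xi. \tag{S8}
$$

### C. Eliminating the hub

Put $\xi_m=\Lambda(1+\nu n)$ and $\chi_j=\xi_j/\xi_m$. The last row of Eq. (S8) gives $\Phi_m=-n$. The other rows give

$$
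E\,(\Phi_j-\Phi_m)_{j<m}-\rho n\mathbf 1=Ea-(1+\nu n)\Sigma\chi .
$$

Since $E^{-1}\Sigma=L$, Eq. (S8) becomes

$$
\chi_j'=\chi_j\big[a-(1+\nu n)L\chi+\rho nE^{-1}\mathbf 1\big]_j,\qquad
\nu n'=-(1+\nu n)n .
$$

Multiplying this field by $\nu$ puts it in the form of Lemma A, with limiting fast equation $\dot n=-n$. The reduced system, at $n=0$, is Eq. (S7).

### D. Completing the proofs

*Proof of Theorem 4.* Choose the remaining parameters in the following order.

1. Take $\nu$ so small that every field sufficiently $C^1$-close to Eq. (S8) has an attracting graph over the $\chi$ box, with field as close to Eq. (S7) as required.
2. Take $\mu$ so small that every field sufficiently $C^1$-close to Eq. (S5) has an attracting graph over $\mathcal V$ whose rescaled field meets the requirement of step 1.
3. Take $\eta$ so small that Lemma B meets the requirement of step 2, on a box containing $\mathcal V\times\{(\mathbf 1,\mathbf 1)\}$ in its interior.

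Nesting the three graphs gives an attracting manifold $\mathcal M$. Its coordinates are $\chi_j=x_{Y_j}/x_{Y_m}$, and its field divided by $\theta=\eta^2\mu$ is arbitrarily $C^1$-close to Eq. (S7). Listing the chambers first, we obtain properties 2 and 3.

On $\mathcal M$, the ratio $\xi_m$ is close to $\Lambda$, so the hub's share is below $\varepsilon/2$. The other competitors outside the chambers have total share $O(\eta^2)$. The fraction of a chamber's expected incoming links that are internal is $z_{Y_j}=1-O(\eta^2)$. The ratio of its external to its internal expected outgoing links is $\eta^2M^5/\xi_j$. Decreasing $\eta$ gives property 1. Only $\eta$ and $M$ depend on $K$, so the activity ratio is $W_0^5K^5$ with $W_0$ independent of $K$. ∎

*Proof of Corollary 5.* For $\boldsymbol A=-\operatorname{diag}(1/y_j^*)$, the replicator equation has the fixed point $y^*$, with Jacobian $-I$ on the simplex. Hyperbolic sinks and hyperbolic attracting periodic orbits persist under small $C^1$ perturbations and positive changes of speed. Apply Theorem 4 with $\mathcal C$ a compact neighbourhood of the fixed point or orbit, and transfer stability to the full system as in Sec. III. ∎
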